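\documentclass[12pt,oneside]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,bbm,bm,enumitem,hyperref}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{remark}[theo]{Remark}
\allowdisplaybreaks

\title{Learning high-dimensional classifiers with Barron regular boundaries from unlabeled data under margin conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\emergencystretch 3em
\maketitle

\begin{abstract}
We determine how much unlabeled data are worth for learning a classifier with a Barron regular decision boundary under a margin condition with exponent $\gamma$. Suppose that both classes have substantial mass and that the input distribution has at most $K\geq2$ clusters, in the sense of an $L^p$ Poincar\'e inequality. In every dimension $d\geq3$, the minimax risk with $m$ labeled and $n\geq m$ unlabeled samples is then, up to logarithmic factors,
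\[
\min\Big\{m^{-\frac{\gamma}{\gamma+2}},\ \frac{K-2}{m}+n^{-\frac{(\gamma-p)_+}{\gamma+2}}\Big\}.
\]
For two clusters and a strong margin, a rate close to $n^{-1}$ is therefore possible with a single label. It is attained by a ReLU neural network that minimizes the hinge loss between its own predictions on clean and on noisy inputs. For $\gamma>p$, the $n$ unlabeled samples replace $n^{1-p/\gamma}$ labeled ones, and the same exchange rate holds for Fourier-analytic Barron and for H\"older boundaries. For $\gamma<p$, even complete knowledge of the input distribution does not improve the rate.
\end{abstract}

\section{Introduction}

Let $d\geq2$, let $\mu$ be a Borel probability measure on $[0,1]^d$, and let $\Omega\subset[0,1]^d$ be compact. The decision boundary $\partial\Omega$ is the boundary of $\Omega$ relative to the cube. We look for a classifier $h:[0,1]^d\to\{0,1\}$ with small risk $\mathcal E(h):=\mu(h\neq\one_\Omega)$ under the following margin condition \cite{SC}.
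\begin{enumerate}[label=(M)]
\item\label{M} For all $\epsilon>0$, the set $B^*_\epsilon:=\{\bm x\in[0,1]^d:\dist(\bm x,\partial\Omega)\leq\epsilon\}$ satisfies $\mu(B^*_\epsilon)\leq C_2\epsilon^\gamma$.
\end{enumerate}
Garc\'ia and Petersen \cite{GP} proved that if $\partial\Omega$ is Barron regular, then neural networks learn $\one_\Omega$ from $m$ labeled samples at the rate $m^{-\gamma/(\gamma+2)}$, up to a logarithm. The exponent does not depend on $d$ and tends to one as the margin becomes stronger.

Condition \ref{M} says that the boundary runs through a region of low density. This is a property of $\mu$, and $\mu$ can be sampled without asking for labels. It is thus natural to ask whether the fast rate needs labels at all. Semi-supervised learning by low-density separation \cite{CZ} rests on the hope that it needs very few. In high dimensions this is far from clear, because the density of $\mu$ cannot be estimated.

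We observe a labeled and an unlabeled sample,
\[
S=\{(\bm x_i,\one_\Omega(\bm x_i))\}_{i=1}^m\quad\text{and}\quad U=\{\bm u_i\}_{i=1}^n,
\]
where all $\bm x_i$ and $\bm u_i$ are independent with law $\mu$. If $\mu$ has many isolated pieces, each piece needs its own label. We count the pieces by a condition that involves only $\mu$. Let $p\in[1,\infty)$ and $K\in\mathbb N_{\geq2}$.
\begin{enumerate}[label=(I)]
\item\label{I} There is a linear subspace $V\subset L^p(\mu)$ of dimension at most $K$ such that
\[
\min_{v\in V}\int|g-v|^p\,d\mu\leq C_3\int\norm{\nabla g}_2^p\,d\mu\qquad\text{for all }g\in C^1(\mathbb R^d).
\]
\end{enumerate}
For $p=2$ and a regular density, this is the assumption behind spectral clustering: the $(K+1)$-th eigenvalue of the weighted Laplacian is at least $1/C_3$. For $p=1$, it is an isoperimetric inequality of Cheeger type. It holds for every mixture $\mu=\sum_{k=1}^K\pi_k\mu_k$ whose components satisfy the ordinary Poincar\'e inequality $\min_c\int|g-c|^pd\mu_k\leq C_3\int\norm{\nabla g}_2^pd\mu_k$. Indeed, one lets $V$ be the span of the densities $d\mu_k/d\mu$ and applies Jensen's inequality. Condition \ref{I} requires no smoothness, no low intrinsic dimension and no empty gap between clusters.

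Our results are the following.
\begin{enumerate}[label=(\roman*)]
\item Theorem~\ref{thm:one}. If $K=2$ and $\gamma>p$, a ReLU network trained on $U$ alone finds the two classes with error $n^{-(\gamma-p)/(\gamma+2)}$, up to logarithms and with constants polynomial in $d$. One label is used to decide which class is which. The procedure does not need to know $\gamma$.
\item Theorem~\ref{thm:minimax}. We find the minimax risk, up to logarithms, as a joint function of $m$, $n$ and $K$, for all $\gamma>0$ and $p\geq1$. In particular, the rate in (i) is optimal for $d\geq3$, and $\gamma=p$ is the threshold at which unlabeled data start to improve the rate.
\end{enumerate}

\subsection{Background}

Supervised rates under \ref{M} were obtained for support vector machines in \cite{SC} and for networks and H\"older boundaries in \cite{KOK}. Barron regular boundaries were introduced in \cite{CPV}, studied further in \cite{PV}, and combined with \ref{M} in \cite{GP}. Supervised lower bounds under \ref{M} were proved in \cite{GP2}. The supervised term in our theorem belongs to this line of work.

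For unlabeled data, the closest results that we know are of three kinds.
\begin{enumerate}[label=(\alph*)]
\item With infinitely many unlabeled samples from an identifiable mixture, the excess risk decays exponentially in $m$ \cite{CC}. On the other hand, low-density separators cannot be learned at a uniform rate without further assumptions \cite{BLPS}. The general question of when unlabeled data change minimax rates is studied in \cite{Gop}.
\item Nonparametric results under cluster assumptions include \cite{Rig,SNZ,ASW,TZ}. They rely on local estimates of the density or of a density-sensitive distance. Such estimates need a number of samples that is exponential in the ambient or the intrinsic dimension.
\item Balcan and Blum \cite{BB} use unlabeled data to discard hypotheses that are incompatible with $\mu$, and then select from a cover of the remaining ones, as in \cite{BI}. Wei, Shen, Chen and Ma \cite{Wei} show that a balanced network which is consistent under input perturbations recovers the classes, provided that the classes are separated and satisfy an expansion property. A spectral counterpart is given in \cite{HaoChen}. These bounds avoid the curse of dimensionality. The bounds of \cite{Wei,HaoChen} treat the perturbation as given, contain its separation error as an additive term, and come without minimax lower bounds.
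\end{enumerate}
Our upper bounds use the mechanisms in (c), with the size of the perturbation tuned against the margin and the complexity of the boundary. The main new point is that the resulting rate cannot be improved by any method, for any division of the data into labeled and unlabeled samples. The lower bound combines Assouad's method on a coarse scale with moment matching on a fine scale. Moment matching comes from the estimation of nonsmooth functionals and of support sizes \cite{LNS,WY}.

\subsection{Neural networks}

Let $\varrho(x):=\max\{0,x\}$. We write $\mathcal{NN}(W)$ for the set of functions $f=\min\{1,\varrho(\Phi)\}$ on $[0,1]^d$, where $\Phi$ is a feedforward ReLU network with three hidden layers and at most $W$ nonzero weights and biases. We take the weights to be rational, only to avoid questions of measurability. The classifier associated with $f$ is $C_f:=\one_{\{f\geq1/2\}}$.

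\subsubsection{The hinge loss without labels}

As in \cite{GP}, the hinge loss on $[0,1]\times\{0,1\}$ is $\phi(s,y):=\max\{0,1-(2y-1)(2s-1)\}$. Let $\Pi$ be the nearest point projection onto the cube. Let $\bm\zeta,\bm\zeta_1,\ldots,\bm\zeta_n$ be independent standard Gaussian vectors, independent of the data and of $\bm u\sim\mu$. For $\sigma>0$ we define
\[
\widehat{\mathcal E}_{\phi,\sigma}(f):=\frac1n\sum_{i=1}^n\phi\big(f(\Pi(\bm u_i+\sigma\bm\zeta_i)),\,C_f(\bm u_i)\big).
\]
Thus the prediction at a clean point serves as the label of a noisy copy, as in practical consistency training \cite{FixMatch}. For a classifier $h$ we put
\[
\mathcal L_\sigma(h):=\mathbb P\big(h(\Pi(\bm u+\sigma\bm\zeta))\neq h(\bm u)\big)
\]
and write $\widehat{\mathcal L}_\sigma(h)$ for its empirical version. Note that $\widehat{\mathcal L}_\sigma(C_f)\leq\widehat{\mathcal E}_{\phi,\sigma}(f)$.

\subsubsection{Growth functions}

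For a countable class $\mathcal H$ of $\{0,1\}$-valued functions, let $\Gamma_{\mathcal H}(\ell)$ be the logarithm of the largest number of patterns that $\mathcal H$ produces on $\ell$ points. We use three known facts, in which $c$ is an absolute constant.

\begin{lem}\label{lem:vc}
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Let $P_n$ be the empirical measure of $n$ independent samples from $P$. With probability at least $1-\delta$, all $h\in\mathcal H$ satisfy
\[
Ph\leq2P_nh+\Delta\quad\text{and}\quad P_nh\leq2Ph+\Delta,\qquad\Delta:=c\,\frac{\Gamma_{\mathcal H}(2n)+\log(2/\delta)}{n}.
\]
\item If $W\geq d$ and $\mathcal H=\{C_f:f\in\mathcal{NN}(W)\}$, then $\Gamma_{\mathcal H}(\ell)\leq cW\log(2W)\log(2\ell)$.
\item Let $\dim V\leq K$ and $\eta\in(0,1]$. A family of classifiers $\one_{\{v\geq1/2\}}$, $v\in V$, any two of which differ on a set of $\mu$-measure more than $\eta$, has at most $(2/\eta)^{cK}$ elements.
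\end{enumerate}
\end{lem}

Part (a) follows from the relative Vapnik--Chervonenkis inequalities \cite[Theorem~5.1]{BBL}. Part (b) follows from the bound $O(W\log W)$ on the VC dimension of a ReLU architecture of fixed depth \cite{BHLM}, from Sauer's lemma, and from the fact that there are $\exp(O(W\log W))$ sparsity patterns. Part (c) is the packing bound \cite{Haussler} for a class of VC dimension at most $K+1$.

\subsection{Barron regular boundaries}

Let $\mathscr C\subset C([0,1]^{d-1};[0,1])$. Following \cite{CPV,PV,GP}, a compact set $\Omega$ belongs to $\mathcal R_{\mathscr C}(d,M)$ if it is covered by closed, nondegenerate, axis-aligned rectangles $Q_1,\ldots,Q_M\subset[0,1]^d$ with disjoint interiors such that, up to Lebesgue null sets,
\begin{equation}\label{eq:piece}
\Omega\cap Q_k=\{\bm x\in Q_k:s_k(x_{i_k}-b_k(\bm x^{(k)}))\geq0\}.
\end{equation}
Here $s_k\in\{\pm1\}$, $i_k\in\{1,\ldots,d\}$, $b_k\in\mathscr C$, and $\bm x^{(k)}$ lists the coordinates other than $x_{i_k}$ in some order. We consider three classes of $[0,1]$-valued functions, each with an exponent $\alpha$.
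\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} The Barron approximation set $\mathcal{BA}_{C_1}$ used in \cite{CPV,GP}, with $\alpha=2$. A function belongs to it if, for every $N\in\mathbb N$, it is within uniform distance $C_1\sqrt{(d-1)/N}$ of a shallow ReLU network with $N$ neurons whose weights and biases are bounded by $(5+\vartheta)\sqrt{C_1}$. The value of the constant $\vartheta\geq0$ plays no role here.
\item\label{B2} The Fourier-analytic Barron class, with $\alpha=2(d-1)/(d+1)$. Its elements are the functions $b(\bm z)=b_0+\int(e^{i\langle\bm z,\bm\xi\rangle}-1)F(\bm\xi)\,d\bm\xi$ with $|b_0|\leq C_1$ and $\int|F(\bm\xi)|\sup_{\bm z\in[0,1]^{d-1}}|\langle\bm\xi,\bm z\rangle|\,d\bm\xi\leq C_1$.
\item\label{B3} The ball of radius $C_1$ in the H\"older space of order $\beta\geq1$, with $\alpha=(d-1)/\beta$.
\end{enumerate}
The classes \ref{B2} and \ref{B3} are uniformly Lipschitz. Their covering entropy at scale $\epsilon$ in the uniform norm is $O(\epsilon^{-\alpha}\log(2/\epsilon))$, by \cite{PV} and \cite{KT}, respectively.

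\section{Main results}

We use the following parameters.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} Let $d,K\in\mathbb N_{\geq2}$, $M\in\mathbb N$, $\gamma>0$, $p\geq1$ and $C_1,C_2,C_3\geq1$. We denote by $\mathcal P_K$ the set of all pairs $(\Omega,\mu)$ with $\Omega\in\mathcal R_{\mathscr C}(d,M)$ and $\mu(\Omega)\in[1/4,3/4]$ that satisfy \ref{M} and \ref{I}.
\item\label{P2} Let $m\geq1$ and $n\geq\max\{m,4\}$. The minimax risk is
\[
\mathcal I(m,n,K):=\inf_{\widehat C}\ \sup_{(\Omega,\mu)\in\mathcal P_K}\E\,\mathcal E(\widehat C),
\]
where $\widehat C$ ranges over all measurable, possibly randomized, classifiers built from $S$ and $U$.
\end{enumerate}

For a simple example, let $b$ be in \ref{B2} with values in $[1/4,3/4]$, and let $\Omega$ be its epigraph. Let $\mu$ be the law of $(\bm z,b(\bm z)+t)$, where $\bm z$ is uniform and $t$ is independent with density proportional to $|t|^{\gamma-1}$ on $[-1/4,1/4]$, $\gamma\geq1$. The two classes touch along the whole boundary. Each of them is a Lipschitz image of a product of one-dimensional log-concave laws. By \cite{BH}, \ref{I} holds with $p=1$ and $K=2$. The constants $C_2$ and $C_3$ depend only on $C_1$ and $\gamma$.

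Our first result concerns learning from one label.

\begin{theo}\label{thm:one}
Assume \textnormal{\ref{P1}} and \textnormal{\ref{P2}} with $\mathscr C=\mathcal{BA}_{C_1}$ and $\gamma>p$. Let $(\widehat\sigma,\widehat W,\widehat f)$ minimize, up to a factor of two,
\begin{equation}\label{eq:objective}
\sigma^{-p}\Big(\widehat{\mathcal E}_{\phi,\sigma}(f)+\frac{W\log^2n}{n}\Big)
\end{equation}
over all powers of two $\sigma\in[1/n,1]$, all integers $W\in[d,n]$, and all $f\in\mathcal{NN}(W)$ with $\frac1n\sum_iC_f(\bm u_i)\in[1/8,7/8]$. If there is no such triple, let $\widehat f:=0$. Let $\widehat C$ be whichever of $C_{\widehat f}$ and $1-C_{\widehat f}$ classifies $\bm x_1$ correctly. Then, for all $(\Omega,\mu)\in\mathcal P_2$,
\[
\E\,\mathcal E(\widehat C)\leq c\,C_2C_3\,d^{p/2}\Big(\frac{C_1^2M^3d^3\log^2n}{n}\Big)^{\frac{\gamma-p}{\gamma+2}},
\]
where $c$ depends only on $\gamma$ and $p$.
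\end{theo}

For the proof, we construct a network that equals $\one_\Omega$ outside $B^*_\epsilon$. By \ref{M}, it has a small loss without labels. Conversely, we smooth an arbitrary classifier with a Gaussian and apply \ref{I}. This shows that \eqref{eq:objective} controls the true error up to an exchange of the two classes.

The second result shows that this rate is optimal and describes the value of every further label.

\begin{theo}\label{thm:minimax}
Assume \textnormal{\ref{P1}} and \textnormal{\ref{P2}}. Let $(\mathscr C,\alpha)$ be as in \textnormal{\ref{B1}} with $d\geq3$, or as in \textnormal{\ref{B2}} or \textnormal{\ref{B3}}. Then
\begin{equation}\label{eq:upper}
\mathcal I(m,n,K)\lesssim\min\bigg\{\Big(\frac{\log^2(2m)}{m}\Big)^{\frac{\gamma}{\gamma+\alpha}},\ \frac{(K-2)\log n}{m}+\Big(\frac{\log^2n}{n}\Big)^{\frac{(\gamma-p)_+}{\gamma+\alpha}}\bigg\}.
\end{equation}
If $C_2$ and $C_3$ exceed a constant that depends only on $\gamma$, $p$ and $\mathscr C$, then also
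\begin{equation}\label{eq:lower}
\mathcal I(m,n,K)\gtrsim\min\bigg\{m^{-\frac{\gamma}{\gamma+\alpha}},\ \frac{K-2}{m}+\frac{n^{-\frac{(\gamma-p)_+}{\gamma+\alpha}}}{(\log n)^{5\gamma+p+1}}\bigg\}.
\end{equation}
If in addition $\gamma<p$ or $\gamma=p=1$, then the minimax risk is $\gtrsim m^{-\gamma/(\gamma+\alpha)}$ even for learners that know $\mu$. The implied constants do not depend on $m$, $n$ or $K$.
\end{theo}

To prove \eqref{eq:lower}, we place islands of mass between the two classes. Many thin pipes lead from each island to both classes. On one side every pipe is interrupted, and the boundary passes through the interruptions. On the other side every pipe is open, so that \ref{I} holds. The learner has to decide which side is cut. A Barron function is flexible enough to meet each pipe at an individually chosen height. We randomize these heights together with the density in the pipes, so that a cut pipe cannot be told from an open one unless it contains about $\log n$ sample points.

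\begin{remark}\label{rem:rate}
\textnormal{Ignore logarithms and let $\gamma>p$. For $K=2$, the minimax risk keeps the same order from $m=1$ up to $m=n^{1-p/\gamma}$, and beyond that point it follows the supervised rate. Hence $n$ unlabeled samples and one label are worth $n^{1-p/\gamma}$ labeled samples. This exchange rate depends neither on $d$ nor on $\alpha$. For general $K$, unlabeled data improve the rate exactly when
\[
n\gg m^{\gamma/(\gamma-p)}\qquad\text{and}\qquad K-2\ll m^{\alpha/(\gamma+\alpha)}.
\]
The second condition shows that an assumption such as \ref{I} cannot be avoided.}
\end{remark}

\begin{remark}
\textnormal{The tube compatibility assumed in \cite{CPV,GP} is not needed for the upper bounds. For $\gamma\geq1$, the measures in the lower bound have densities bounded by $2$, so assuming it would not change the rates. We do not determine the exact powers of the logarithms. As in \cite{GP}, the labels are noiseless and the estimators are defined by empirical minimization; we make no claim about the cost of computing them.}
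\end{remark}

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:one}}

We start with an approximation result. It works rectangle by rectangle, as in \cite{CPV,GP}. We first project the input onto each rectangle, so that no error occurs at the faces of the rectangles.

\begin{lem}\label{lem:approx}
Let $\epsilon\in(0,1]$ and $\Omega\in\mathcal R_{\mathscr C}(d,M)$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item In case \textnormal{\ref{B1}}, some $f\in\mathcal{NN}(\lceil1640\,C_1^2M^3d^3\epsilon^{-2}\rceil)$ equals $\one_\Omega$ outside $B^*_\epsilon$.
\item In all three cases, there is a countable class $\mathcal H_\epsilon$, independent of $\Omega$, that contains a classifier equal to $\one_\Omega$ outside $B^*_\epsilon$ and satisfies $\Gamma_{\mathcal H_\epsilon}(\ell)\lesssim\epsilon^{-\alpha}\log(2/\epsilon)\log(2\ell)$.
\end{enumerate}
\end{lem}

\begin{proof}
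Put $\lambda:=\epsilon/(3\sqrt d)$ and $\eta:=\lambda/(3M)$, and choose functions $\tilde b_k$ with $\norm{\tilde b_k-b_k}_\infty\leq\eta$. Write $Q_k=\prod_j[a_{kj},a'_{kj}]$. Given $\bm x$ and $k$, let $\bm y$ be the nearest point of $Q_k$ to $\bm x+s_k\lambda\bm e_{i_k}$. Define
\begin{align*}
P_k(\bm x)&:=\sum_{j=1}^d\big(\varrho(a_{kj}-\lambda-x_j)+\varrho(x_j-a'_{kj}-\lambda)\big),\\
T_k(\bm x)&:=s_k\big(y_{i_k}-\tilde b_k(\bm y^{(k)})\big)-\eta-P_k(\bm x)/\lambda,\qquad
\Phi:=-1+\frac3\eta\sum_{k=1}^M\varrho(T_k).
\end{align*}
Let $\bm x\notin B^*_\epsilon$. Then all points of the cube within $\ell^\infty$-distance $3\lambda$ of $\bm x$ have the same label as $\bm x$.

Suppose that $T_k(\bm x)>0$ for some $k$. Then
\[
1\geq s_k(y_{i_k}-b_k(\bm y^{(k)}))>P_k(\bm x)/\lambda\geq0.
\]
By \eqref{eq:piece}, almost every point of $Q_k$ near $\bm y$ lies in $\Omega$. Since $\Omega$ is closed, $\bm y\in\Omega$. Moreover, $P_k(\bm x)<\lambda$ shows that $\bm x$ is within $\ell^\infty$-distance $2\lambda$ of $Q_k$, so $\norm{\bm y-\bm x}_\infty\leq3\lambda$. Thus $\bm x\in\Omega$. Consequently, $\Phi(\bm x)=-1$ if $\bm x\notin\Omega$.

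Now suppose that $\bm x\in\Omega$. The box $Q:=\{\bm x'\in[0,1]^d:\norm{\bm x'-\bm x}_\infty\leq\lambda\}$ lies in $\Omega$ and has sides of length at least $\lambda$. Some $Q_k$ covers at least a fraction $1/M$ of its volume. Then $P_k(\bm x)=0$, and all sides of $Q\cap Q_k$ have length at least $\lambda/M=3\eta$. By continuity, the inequality in \eqref{eq:piece} holds everywhere on $Q\cap Q_k$. The point $\bm y$ lies on the face of this box with outer normal $s_k\bm e_{i_k}$, so $\bm y-3\eta s_k\bm e_{i_k}$ lies in the box too. Therefore $s_k(y_{i_k}-b_k(\bm y^{(k)}))\geq3\eta$. It follows that $T_k(\bm x)\geq\eta$ and $\Phi(\bm x)\geq2$.

Hence every function within uniform distance $1$ of $\Phi$, once clipped to $[0,1]$, equals $\one_\Omega$ outside $B^*_\epsilon$.

For (a), let $\tilde b_k$ be a shallow network with $N=\lceil C_1^2d/\eta^2\rceil\leq82C_1^2M^2d^2\epsilon^{-2}$ neurons. For each $k$, the first hidden layer computes $\bm y$ and $P_k$ with $4d$ neurons. The second computes the neurons of $\tilde b_k$ and passes on the nonnegative numbers $y_{i_k}$ and $P_k$. The third computes $\varrho(T_k)$. This takes at most $20MdN$ nonzero weights, and we may round them to rationals.

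In case \ref{B1}, part (b) follows from (a) and Lemma~\ref{lem:vc}(b). In the other cases, take $\tilde b_k$ from a minimal $\eta$-net contained in $\mathscr C$. Since $\mathscr C$ is uniformly Lipschitz, rounding all $a_{kj},a'_{kj}$ to a grid whose mesh is a small multiple of $\epsilon^2$ changes $\Phi$ by at most $1$. The resulting class is finite, with log-cardinality $O(\epsilon^{-\alpha}\log(2/\epsilon))$.
\end{proof}

The next lemma turns consistency into accuracy. It plays the role that expansion plays in \cite{Wei}.

\begin{lem}\label{lem:iso}
Assume \textnormal{\ref{I}} and let $\sigma\in(0,1]$. For every Borel classifier $h$, there is $v\in V$ with
\[
\mu\big(h\neq\one_{\{v\geq1/2\}}\big)\leq8C_3(6/\sigma)^p\,\mathcal L_\sigma(h).
\]
If $(\Omega,\mu)\in\mathcal P_2$ and $\gamma>p$, then $\one_{\{v\geq1/2\}}$ is $\mu$-almost everywhere one of $0$, $1$, $\one_\Omega$ and $1-\one_\Omega$.
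\end{lem}

\begin{proof}
The function $\bar h(\bm x):=\E\,h(\Pi(\bm x+\sigma\bm\zeta))$ is smooth. Its gradient is $\sigma^{-1}\E[\bm\zeta\,h(\Pi(\bm x+\sigma\bm\zeta))]$, which has norm at most $1/\sigma$. Let $\chi\in C^1(\mathbb R)$ be $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$, with $0\leq\chi'\leq3$. Put $g:=\chi\circ\bar h$ and $G:=\{|\bar h-h|>1/4\}$.

Since $\int|\bar h-h|\,d\mu=\mathcal L_\sigma(h)$, we have $\mu(G)\leq4\mathcal L_\sigma(h)$. Outside $G$, we have $g=h$ and $\nabla g=0$. By \ref{I}, there is $v\in V$ with
\begin{equation}\label{eq:gv}
\int|g-v|^p\,d\mu\leq4C_3(3/\sigma)^p\,\mathcal L_\sigma(h).
\end{equation}
At a point outside $G$ where $h\neq\one_{\{v\geq1/2\}}$, we have $|g-v|\geq1/2$. Markov's inequality gives the first claim.

For the second claim, apply this construction to $h=\one_\Omega$. By \ref{M}, $\mathcal L_\sigma(\one_\Omega)\leq C_2\sigma^\gamma\E\norm{\bm\zeta}_2^\gamma$. As $\sigma\to0$, we thus have $g\to\one_\Omega$ in $L^p(\mu)$, and the right side of \eqref{eq:gv} tends to zero because $\gamma>p$. Since $V$ is closed, $\one_\Omega\in V$. Taking $g=1$ in \ref{I} gives $1\in V$. These two functions are linearly independent, so they span $V$.
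\end{proof}

We now prove the theorem. Implied constants depend only on $\gamma$ and $p$. Put
\[
\epsilon:=\Big(\frac{C_1^2M^3d^3\log^2n}{n}\Big)^{1/(\gamma+2)},\qquad\mathsf e:=C_2C_3d^{p/2}\epsilon^{\gamma-p}.
\]
We may assume that $\mathsf e$ is below a small constant, since otherwise the claim is trivial. Then $\epsilon<1$ and $\log^2n/n\leq\epsilon^\gamma\leq C_2\epsilon^\gamma\leq\mathsf e$.

Let $f^*\in\mathcal{NN}(W^*)$ be given by Lemma~\ref{lem:approx}(a). We have $W^*\log^2n/n\lesssim\epsilon^\gamma$, so $d\leq W^*\leq n$. Let $\sigma^*$ be the power of two in $(\epsilon/(2\sqrt d),\epsilon/\sqrt d]$. Since $\epsilon^2\geq d/n$, we have $\sigma^*\geq1/n$. By \ref{M}, the event
\begin{equation}\label{eq:E}
E:=\{\dist(\bm u,\partial\Omega)\leq\epsilon+\sigma^*\norm{\bm\zeta}_2\}\quad\text{has}\quad\mathbb P(E)\leq C_2\,\E(\epsilon+\sigma^*\norm{\bm\zeta}_2)^\gamma\lesssim C_2\epsilon^\gamma.
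\end{equation}
Outside $E$, the points $\bm u$ and $\Pi(\bm u+\sigma^*\bm\zeta)$ lie outside $B^*_\epsilon$ and have the same label. There the loss of $f^*$ is zero, and on $E$ it is at most $2$.

We apply Lemma~\ref{lem:vc}(a),(b) with a union bound over $\sigma$ and $W$, together with Hoeffding's inequality. Note that the losses of a classifier on $\ell$ pairs are determined by its values at $2\ell$ points. With probability $1-O(1/n)$, the following statements hold.
\begin{itemize}
\item For all admissible $\sigma,W$, all $f\in\mathcal{NN}(W)$ and $y\in\{0,1\}$,
\[
\mathcal L_\sigma(C_f)\lesssim\widehat{\mathcal L}_\sigma(C_f)+\frac{W\log^2n}{n},\qquad
\frac{\#\{i:C_f(\bm u_i)=y\}}{n}\lesssim\mu(C_f=y)+\frac{W\log^2n}{n}.
\]
\item The empirical frequency of $E$ is $\lesssim C_2\epsilon^\gamma$, and that of $\Omega$ lies in $[3/16,13/16]$.
\end{itemize}
On this event, the triple $(\sigma^*,W^*,f^*)$ is admissible, and its objective value is $\lesssim\mathsf e/C_3$. Therefore
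\[
\widehat\sigma^{-p}\mathcal L_{\widehat\sigma}(C_{\widehat f})\lesssim\mathsf e/C_3\qquad\text{and}\qquad\widehat W\log^2n/n\lesssim\mathsf e.
\]
By Lemma~\ref{lem:iso}, $C_{\widehat f}$ agrees with one of $0$, $1$, $\one_\Omega$, $1-\one_\Omega$ outside a set of measure $O(\mathsf e)$. The constraint on $\widehat f$ and the first item give $\mu(C_{\widehat f}=y)\gtrsim1$ for both $y$. This excludes the two constants.

Hence one of $C_{\widehat f}$ and $1-C_{\widehat f}$ has risk $\mathsf e'\lesssim\mathsf e$. The independent point $\bm x_1$ selects the other one with probability $\mathsf e'$, so the expected risk over $\bm x_1$ is at most $2\mathsf e'$. The exceptional event contributes $O(1/n)\lesssim\mathsf e$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}: the upper bound}

Here constants may depend on all parameters except $m$, $n$ and $K$. The learner knows these parameters, so it suffices to attain each term of the minimum separately. Each bound is trivial unless it is below a small constant.

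\medskip\noindent\textbullet~\emph{The first term.} Let $\epsilon:=(\log^2(2m)/m)^{1/(\gamma+\alpha)}$, and minimize the number of errors on $S$ over $\mathcal H_\epsilon$. This class contains a classifier of risk at most $C_2\epsilon^\gamma$, and $\Gamma_{\mathcal H_\epsilon}(2m)/m\lesssim\epsilon^\gamma$. Lemma~\ref{lem:vc}(a) with $\delta=1/m$ bounds the expected risk by $O(\epsilon^\gamma)$.

\medskip\noindent\textbullet~\emph{The second term.} We may assume $\gamma>p$. Let $\epsilon:=(\log^2n/n)^{1/(\gamma+\alpha)}$ and $\sigma:=\epsilon/\sqrt d$. Let $h^*\in\mathcal H_\epsilon$ equal $\one_\Omega$ outside $B^*_\epsilon$. For sufficiently large constants $c_1$ and then $c_2$, put
\[
\mathcal H^0:=\{h\in\mathcal H_\epsilon:\widehat{\mathcal L}_\sigma(h)\leq c_1\epsilon^\gamma\},\qquad\mathsf e:=c_2\epsilon^{\gamma-p}.
\]
Write $\mathsf d(h,h'):=\mu(h\neq h')$, and let $\widehat{\mathsf d}$ be its empirical version on $U$. By the estimate \eqref{eq:E} and Lemmas~\ref{lem:vc}(a) and~\ref{lem:iso}, the following hold with probability $1-O(1/n)$:
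\begin{itemize}
\item $h^*\in\mathcal H^0$ and $\mathcal E(h^*)\leq\mathsf e$;
\item every $h\in\mathcal H^0$ is within $\mathsf d$-distance $\mathsf e$ of some $\one_{\{v\geq1/2\}}$ with $v\in V$;
\item $\mathsf d\leq2\widehat{\mathsf d}+\mathsf e$ and $\widehat{\mathsf d}\leq2\mathsf d+\mathsf e$ on $\mathcal H_\epsilon\cup\{0,1\}$.
\end{itemize}
If $K=2$, choose any $h\in\mathcal H^0$ whose empirical mean lies in $[1/8,7/8]$, and orient it with one label. As in the proof of Theorem~\ref{thm:one}, $h^*$ is such an element with probability $1-O(1/n)$, and the expected risk is $O(\mathsf e)$.

If $K\geq3$, let $\mathcal G$ be a maximal subset of $\mathcal H^0$ whose pairwise $\widehat{\mathsf d}$-distances exceed $7\mathsf e$. The pairwise $\mathsf d$-distances then exceed $3\mathsf e$, so the associated classifiers $\one_{\{v\geq1/2\}}$ are more than $\mathsf e$ apart. Lemma~\ref{lem:vc}(c) gives $\log|\mathcal G|\lesssim K\log n$. By maximality, some $h\in\mathcal G$ has $\widehat{\mathsf d}(h,h^*)\leq7\mathsf e$, and hence $\mathcal E(h)\leq16\mathsf e$.

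We minimize the number of errors on $S$ over $\mathcal G$. Since $S$ is independent of $\mathcal G$, Lemma~\ref{lem:vc}(a), integrated over $\delta$, bounds the expected risk by $O(\mathsf e+K\log n/m)$. As $K\leq3(K-2)$, this proves \eqref{eq:upper}. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}: the lower bound}

For $D\leq d-1$, fix $\varphi\in C_c^\infty((0,1)^D)$ with $0\leq\varphi\leq1$ and $\varphi=1$ on $[1/8,7/8]^D$. For $\beta\geq1$, $q\in\mathbb N$ and coefficients $\theta_{\bm j}\in[-1,1]$, define on $[0,1]^{d-1}$
\[
b_{q,\theta}(\bm z):=q^{-\beta}\sum_{\bm j\in\{0,\ldots,q-1\}^D}\theta_{\bm j}\,\varphi\big(q(z_1,\ldots,z_D)-\bm j\big).
\]

\begin{lem}\label{lem:bumps}
For each class in Theorem~\ref{thm:minimax}, there are $D\leq d-1$ and $\beta\geq1$ with $D/\beta=\alpha$, and there is $\kappa\in(0,1/16]$, such that $1/2+\kappa(b_{q,\theta}+b_{k,\theta'})\in\mathscr C$ for all $q,k,\theta,\theta'$.
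\end{lem}

\begin{proof}
In case \ref{B3}, take $D=d-1$. The bumps have disjoint supports, so the H\"older norms of the $b_{q,\theta}$ are uniformly bounded.

In case \ref{B2}, take $D=d-1$ and $\beta=1+D/2$. Every $L^2$-Sobolev norm of integer order of $G:=\sum_{\bm j}\theta_{\bm j}\varphi(\cdot-\bm j)$ is $O(q^{D/2})$. By the Cauchy--Schwarz inequality, $\int\norm{\bm\xi}_1|\widehat G(\bm\xi)|\,d\bm\xi\lesssim q^{D/2}$. The first Fourier moment of $b_{q,\theta}=q^{-\beta}G(q\,\cdot)$ is therefore $O(q^{1-\beta+D/2})=O(1)$.

In case \ref{B1}, take $D=2$ and $\beta=1$. We use the following special case of the approximation theorem for H\"older functions in \cite{YZ}. There is an absolute constant $c$ such that every $1$-Lipschitz function on the unit disc that is bounded by $1$ lies, for every $N$, within uniform distance $cN^{-1/2}$ of a function
\[
\sum_{i=1}^Na_i\varrho(\langle\bm v_i,(\bm z,1)\rangle)\qquad\text{with}\quad\norm{\bm v_i}_2=1,\quad\sum_i|a_i|\leq cN^{3/4}.
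\]
The functions $b_{q,\theta}+b_{k,\theta'}$ are uniformly bounded and uniformly Lipschitz, and the unit square lies in the unit disc about its center. For small $\kappa$, their multiples by $\kappa$ can thus be approximated within $(3N)^{-1/2}$ by $N$ neurons with $\sum_i|a_i|\leq N$. Splitting neurons gives at most $2N$ neurons with all weights and biases bounded by $2$. The term $1/2$ is the output bias. This covers all widths of at least two, and for width one the constant $1/2$ suffices.
\end{proof}

The next lemma hides a zero in a random vector.

\begin{lem}\label{lem:hide}
Let $r\geq2$ be an integer and $J:=4000r^5$. There are probability measures $\mathsf P_{\rm cut}$ and $\mathsf P_{\rm open}$ on $[0,1]^J$ with the following properties.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Under $\mathsf P_{\rm cut}$, exactly one coordinate is zero and the others are at least $r^{-2}$. Under $\mathsf P_{\rm open}$, all coordinates are at least $r^{-2}$.
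\item Let $\psi_{\bm\xi}$, $\bm\xi\in[0,1]^J$, be probability densities that depend affinely on $\bm\xi$, and let $\ell\leq r$. Then $\int\psi_{\bm\xi}^{\otimes\ell}\,d\mathsf P_{\rm cut}$ and $\int\psi_{\bm\xi}^{\otimes\ell}\,d\mathsf P_{\rm open}$ have total variation distance at most $21e^{-2r}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\nu$ be uniform on $[r^{-2},1]$. The map $x(\xi):=(1+r^{-2}-2\xi)/(1-r^{-2})$ sends this interval onto $[-1,1]$. With the Legendre polynomials $L_i$, put
\[
\Lambda(\xi):=\sum_{i=0}^r(2i+1)L_i(x(0))\,L_i(x(\xi)).
\]
By orthogonality, $\int F\Lambda\,d\nu=F(0)$ for every polynomial $F$ of degree at most $r$. We have $|L_i|\leq1$ on $[-1,1]$. For $x\geq1$, Laplace's integral formula gives $|L_i(x)|\leq(x+\sqrt{x^2-1})^i$. Hence $|L_i(x(0))|\leq(\frac{r+1}{r-1})^r\leq9$, and $|\Lambda|\leq9(r+1)^2\leq21r^2$ on $[r^{-2},1]$.

Under $\mathsf P_{\rm cut}$, a uniformly chosen coordinate is zero and the others are independent with law $\nu$. Put $\bar\Lambda(\bm\xi):=J^{-1}\sum_{l=1}^J\Lambda(\xi_l)$. For every polynomial $F$ on $\mathbb R^J$ of degree at most $r$,
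\begin{equation}\label{eq:match}
\int F\,d\mathsf P_{\rm cut}=\int F\,\bar\Lambda\,d\nu^{\otimes J}.
\end{equation}
The function $\bar\Lambda$ has mean one. By Hoeffding's inequality, its negative part satisfies
\[
\iota:=\int\bar\Lambda_-\,d\nu^{\otimes J}\leq21r^2\exp\Big(-\frac{J}{2(21r^2)^2}\Big)\leq21e^{-2r}.
\]
Let $\mathsf P_{\rm open}$ have density $\bar\Lambda_+/(1+\iota)$ with respect to $\nu^{\otimes J}$. This density is at $L^1$-distance $2\iota$ from $\bar\Lambda$.

At each fixed argument, $\psi_{\bm\xi}^{\otimes\ell}$ is a polynomial in $\bm\xi$ of degree at most $r$. By \eqref{eq:match} and Fubini's theorem, the two mixtures are at $L^1$-distance at most $2\iota$. This proves (b).
\end{proof}

We now construct the hard problems. Implied constants depend only on $\gamma,p,D,\beta,\kappa$. All sets $\Omega$ will be epigraphs of functions in $\mathscr C$, and these belong to $\mathcal R_{\mathscr C}(d,M)$ for every $M$.

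\medskip\noindent\textbf{Step 1. The two scales.} Put
\[
\mathsf e_n:=\frac{n^{-(\gamma-p)_+/(\gamma+\alpha)}}{(\log n)^{5\gamma+p+1}},\qquad q:=\Big\lceil\max\big\{m^{1/(\beta\gamma+D)},\ \mathsf e_n^{-1/(\beta\gamma)}\big\}\Big\rceil.
\]
Note that $\beta\gamma+D=\beta(\gamma+\alpha)$. Since $m\leq n$ and $(\gamma-p)_+<\gamma$, we have $q\lesssim n^{1/(\beta\gamma+D)}$. Let $k$ be the smallest multiple of $4q$ with $k\geq n^{1/(\beta\gamma+D)}$. Put $\delta:=\kappa q^{-\beta}$ and $\epsilon:=\kappa k^{-\beta}$. Then
\begin{equation}\label{eq:scales}
\epsilon\leq\delta/4,\qquad\epsilon\asymp n^{-1/(\gamma+\alpha)},\qquad\delta^\gamma\asymp\min\{m^{-\gamma/(\gamma+\alpha)},\mathsf e_n\}.
\end{equation}
Finally, let $r:=\lceil\log_2n\rceil+4$ and $J:=4000r^5$.

\medskip\noindent\textbf{Step 2. The measures and the boundaries.} Write $\bm x=(\bm z,1/2+t)$ with $|t|\leq1/2$. Divide the range of $(z_1,\ldots,z_D)$ into \emph{coarse cells} of side $1/q$, and also into \emph{fine cells} of side $1/k$. The \emph{core} of a cell is the concentric cube of half its side. The core of a coarse cell is a union of fine cells. To each of these fine cells belongs a \emph{pipe}, which consists of the points with $(z_1,\ldots,z_D)$ in the core of the fine cell and $|t|<1/4$.

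Put $\tau(t):=\big||t|-\delta\big|$. Every pipe has an upper and a lower \emph{neck}, given by $|t-\delta|<2\epsilon$ and $|t+\delta|<2\epsilon$. We divide the middle part $\tau<\epsilon$ of each neck into $J$ \emph{slots} of height $2\epsilon/J$. Each neck carries its own vector $\bm\xi\in[0,1]^J$, whose coordinates have average $\bar\xi$.

Let $a:=\gamma/(8+16\gamma)$ and $\omega:=aJ^{-\gamma}\epsilon^{\gamma-1}$. We define
\[
w(\bm x):=\begin{cases}
1&\text{if }|t|\geq1/4,\\
a\,\tau(t)^{\gamma-1}&\text{in a pipe, outside the necks},\\
\omega\,\xi_l&\text{in the $l$-th slot of a neck},\\
\omega\,(2-\bar\xi)&\text{in the rest of that neck},\\
0&\text{elsewhere}.
\end{cases}
\]
Along a vertical line, every neck has mass $4\epsilon\omega=4a(\epsilon/J)^\gamma$, whatever $\bm\xi$ is. The whole pipe has mass at most $a(4/\gamma+8)=1/2$ along that line. So $\int w\in[1/2,1]$ does not depend on the vectors $\bm\xi$. Let $\mu$ have density $w/\int w$.

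The parameters are drawn as follows. Each coarse cell $\bm j$ gets an independent uniform sign $\theta_{\bm j}$. If $\theta_{\bm j}=1$, the upper necks over this cell get vectors with law $\mathsf P_{\rm cut}$, and the lower necks get vectors with law $\mathsf P_{\rm open}$. If $\theta_{\bm j}=-1$, the roles are exchanged. Given the signs, all vectors are independent.

Each pipe now has exactly one empty slot. For the pipe of the fine cell $\bm i$ in the coarse cell $\bm j$, the midpoint of this slot has height $\theta_{\bm j}\delta+\theta'_{\bm i}\epsilon$ with $|\theta'_{\bm i}|\leq1$. Put $\theta'_{\bm i}:=0$ for fine cells without a pipe, and define
\[
B:=\kappa(b_{q,\theta}+b_{k,\theta'}),\qquad\Omega:=\{t\geq B(\bm z)\}.
\]
By Lemma~\ref{lem:bumps}, $\Omega\in\mathcal R_{\mathscr C}(d,M)$. Its boundary crosses each pipe in the middle of the empty slot. Since $|B|\leq\delta+\epsilon\leq1/8$, each class contains one of the slabs $\{\pm t\geq1/4\}$. Thus $\mu(\Omega)\in[1/4,3/4]$.

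\medskip\noindent\textbf{Step 3. The margin condition.} Both slabs are at distance at least $1/8$ from $\partial\Omega$. Let $\bm x$ be a point of a pipe with $w(\bm x)>0$. Within distance $1/(8k)\geq\epsilon$ of $\bm z$, the function $B$ is constant. Hence $\dist(\bm x,\partial\Omega)\geq\epsilon/J$.

We also have $\dist(\bm x,\partial\Omega)\geq\tau(t)-\epsilon$. For $|t|\geq\delta$, this follows from $|B|\leq\delta+\epsilon$. For $|t|<\delta$, it follows because $|B-\theta_{\bm j}\delta|\leq\epsilon$ within distance $1/(8q)\geq\delta\geq\tau(t)$ of $\bm z$. Outside the necks, the distance is therefore at least $\tau(t)/2$. For $s<1/8$ we obtain
\[
\mu(B^*_s)\lesssim\int_0^{2s}u^{\gamma-1}\,du+(\epsilon/J)^\gamma\,\one_{\{s\geq\epsilon/J\}}\lesssim s^\gamma.
\]
For $s\geq1/8$ the bound is trivial. So \ref{M} holds with a bounded constant.

\medskip\noindent\textbf{Step 4. The Poincar\'e inequality.} We treat the class below the boundary; the other one is symmetric. Fix a vertical line through a pipe, and let $t^*$ be the lower end of the empty slot. Muckenhoupt's theorem \cite{Muck} states that
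\begin{equation}\label{eq:hardy}
\int_{-1/2}^{t^*}|g(t)-g(-1/2)|^p\,w\,dt\leq c_p\sup_{t<t^*}\Big(R(t)\int_t^{t^*}w\Big)\int_{-1/2}^{t^*}|g'|^p\,w\,dt.
\end{equation}
Here $R(t):=\big(\int_{-1/2}^tw^{-1/(p-1)}\big)^{p-1}$ for $p>1$, and $R(t)$ is the essential supremum of $1/w$ on $(-1/2,t)$ for $p=1$. We claim that the supremum in \eqref{eq:hardy} is $O(1)$.
\begin{itemize}
\item For $t\leq-1/4$, both factors are at most one.
\item For $t=-u$ with $2\delta\leq u\leq1/4$, we have $\int_t^{t^*}w\lesssim u^\gamma$ and $R(t)\leq\sup_{(-1/2,t)}1/w\lesssim\max\{1,u^{1-\gamma}\}$. The product is bounded.
\item For $t\geq-2\delta$, we have $\int_t^{t^*}w\lesssim\delta^\gamma\lesssim\mathsf e_n$. In the necks, $w\geq\omega r^{-2}$ below $t^*$. So, for $p>1$,
\begin{align*}
R(t^*)&\lesssim1+\Big(\int_{2\epsilon}^1u^{-\frac{\gamma-1}{p-1}}\,du\Big)^{p-1}+\frac{\epsilon^{p-1}r^2}{\omega}\\
&\lesssim\epsilon^{-(\gamma-p)_+}\big(\log^{p-1}(1/\epsilon)+J^\gamma r^2\big)\lesssim1/\mathsf e_n.
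\end{align*}
For $p=1$, the middle term is $\sup_{2\epsilon\leq u\leq1}u^{1-\gamma}$, and the same bound holds.
\end{itemize}
This proves the claim. On lines that miss the pipes, \eqref{eq:hardy} holds with $t^*=-1/4$ and a bounded constant. Let $g\in C^1(\mathbb R^d)$ and $g_0(\bm z):=g(\bm z,0)$. Integration over $\bm z$ gives
\begin{equation}\label{eq:lines}
\int_{\Omega^c}|g-g_0|^p\,w\lesssim\int_{\Omega^c}\norm{\nabla g}_2^p\,w.
\end{equation}
The uniform measure on a box with sides at most one is a $1$-Lipschitz image of the standard Gaussian measure. It therefore satisfies the $L^p$ Poincar\'e inequality with a constant that depends only on $p$ \cite{Pisier}. Let $c$ be the mean of $g$ on the lower slab. The inequality on this slab, together with \eqref{eq:lines}, gives $\int|g_0-c|^p\,d\bm z\lesssim\int_{\Omega^c}\norm{\nabla g}_2^p\,w$. Every vertical line has mass at most one, so a second use of \eqref{eq:lines} yields
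\[
\int_{\Omega^c}|g-c|^p\,w\lesssim\int_{\Omega^c}\norm{\nabla g}_2^p\,w.
\]
Thus \ref{I} holds with $V=\operatorname{span}\{1,\one_\Omega\}$ and a bounded constant. If $C_2$ and $C_3$ are large enough, then $(\Omega,\mu)\in\mathcal P_2\subset\mathcal P_K$ almost surely.

\medskip\noindent\textbf{Step 5. The cut side cannot be identified.} Fix a coarse cell $\bm j$, and condition on the parameters of all other coarse cells. Let $\mathbb P_+$ and $\mathbb P_-$ be the laws of $(S,U)$ given $\theta_{\bm j}=1$ and $\theta_{\bm j}=-1$, with the vectors $\bm\xi$ of the cell $\bm j$ integrated out. We show that their total variation distance is at most $1/2$.

Let $Z_{\bm j}$ be the part of the pipes over the cell $\bm j$ on which $|t|\leq2\delta$. It contains all necks of this cell. Its mass and the mass of each neck do not depend on the parameters, and
\[
\mu(Z_{\bm j})\leq\delta^\gamma(4q)^{-D}\leq\frac1{4m},\qquad\mu(\text{neck})\leq\epsilon^\gamma k^{-D}\leq\frac1n.
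\]
We reveal the data in two stages. In the first stage, for each labeled point, we reveal whether it lies in $Z_{\bm j}$; if it does not, we reveal its position and label. For each unlabeled point, we reveal the neck of the cell $\bm j$ in which it lies; if there is none, we reveal its position. The law of this information depends neither on $\theta_{\bm j}$ nor on the vectors $\bm\xi$ of the cell $\bm j$.

Call the first stage \emph{good} if no labeled point lies in $Z_{\bm j}$ and no neck of the cell contains more than $r$ unlabeled points. It fails to be good with probability at most
\[
\frac14+\sum_{\text{necks}}\frac{(n\,\mu(\text{neck}))^{r+1}}{(r+1)!}\leq\frac14+\frac{n}{(r+1)!}\leq\frac14+n2^{-r}\leq\frac5{16}.
\]
After a good first stage, only the positions of the unlabeled points inside their necks remain to be revealed. Under $\mathbb P_\pm$, these are independent from neck to neck. Given $\bm\xi$, the points in one neck are independent with a density that is affine in $\bm\xi$, because the mass of the neck is fixed. Changing $\theta_{\bm j}$ exchanges $\mathsf P_{\rm cut}$ and $\mathsf P_{\rm open}$. At most $n$ necks are occupied, so by Lemma~\ref{lem:hide} the conditional laws are at distance at most $21ne^{-2r}\leq1/16$. Hence the distance between $\mathbb P_+$ and $\mathbb P_-$ is at most $1/2$.

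Let $I_{\bm j}$ be the \emph{island} $Z_{\bm j}\cap\{|t|\leq\delta/2\}$. It misses the necks, so the restriction of $\mu$ to $I_{\bm j}$ does not depend on the parameters, and $\mu(I_{\bm j})\gtrsim\delta^\gamma q^{-D}$. Its label is $0$ if $\theta_{\bm j}=1$ and $1$ if $\theta_{\bm j}=-1$. For every learner and every $\bm x\in I_{\bm j}$,
\[
\mathbb P_+(\widehat C(\bm x)\neq0)+\mathbb P_-(\widehat C(\bm x)\neq1)\geq1/2.
\]
We integrate over $I_{\bm j}$, average over the parameters, and sum over the $q^D$ cells. By \eqref{eq:scales},
\begin{equation}\label{eq:low1}
\mathcal I(m,n,K)\geq\frac14\sum_{\bm j}\mu(I_{\bm j})\gtrsim\min\{m^{-\gamma/(\gamma+\alpha)},\mathsf e_n\}.
\end{equation}

\medskip\noindent\textbf{Step 6. Additional clusters.} Let $K\geq3$. Now take $q:=\lceil m^{1/(\beta\gamma+D)}\rceil$, $\delta:=\kappa q^{-\beta}$ and $B:=\kappa b_{q,\theta}$, with independent uniform signs. Put $K':=\min\{K-2,q^D\}$. Let $w$ be $1$ on the two slabs, $a\delta^{\gamma-1}$ on the boxes $\{|t|\leq\delta/2\}$ over the cores of $K'$ coarse cells, and zero elsewhere. The normalized measure $\mu$ does not depend on $\theta$.

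The small boxes are at distance at least $\delta/2$ from $\partial\Omega$ and have total mass at most $\delta^\gamma$. So \ref{M} holds, and $\mu(\Omega)\in[1/4,3/4]$ as before. Since $\mu$ is a mixture of at most $K$ uniform measures on boxes, \ref{I} holds too.

Each small box has mass $\asymp1/m$, and this mass is at most $1/(4m)$. With probability at least $3/4$ the box contains no labeled point, and its label is then independent of the data. Hence
\begin{equation}\label{eq:low2}
\mathcal I(m,n,K)\gtrsim K'/m\gtrsim\min\{(K-2)/m,\ m^{-\gamma/(\gamma+\alpha)}\}.
\end{equation}
Together, \eqref{eq:low1} and \eqref{eq:low2} give \eqref{eq:lower}.

\medskip\noindent\textbf{Step 7. Weak margins.} Let $\gamma<p$ or $\gamma=p=1$. Take $q$, $\delta$ and $B$ as in Step~6. Use the pipes of Step~2 with $k:=4q$ and without necks, so that $w=a\tau^{\gamma-1}$ throughout each pipe. Then $\mu$ does not depend on $\theta$.

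Step~3 applies with $\epsilon=0$. In Step~4 we take $t^*=\theta_{\bm j}\delta$, and now $R(t^*)\lesssim1$. Indeed, $u^{-(\gamma-1)/(p-1)}$ is integrable at zero if $p>1$, and $u^{1-\gamma}$ is bounded on $(0,1]$ if $p=1$. So $(\Omega,\mu)\in\mathcal P_2$.

A learner that knows $\mu$ has no information about $\theta_{\bm j}$ unless a labeled point falls in $Z_{\bm j}$, and this has probability at most $1/4$. As in Step~5, its average risk is $\gtrsim\delta^\gamma\asymp m^{-\gamma/(\gamma+\alpha)}$. \qed

\end{document}
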